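# A SHORT PROOF OF SCARF'S MIN–MAX STOCK RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scarf found the stock level with the best guaranteed expected profit in a one-period model with linear cost and revenue, when demand is nonnegative and only its mean and standard deviation are given. We prove his theorem by a change of origin and unit that gives demand the first two moments of a coin toss. In the new units the level to stock, when stocking pays, is 1/2, and its guarantee follows from the fact that a square is nonnegative. The same argument yields the guaranteed profit, the condition for stocking nothing, and uniqueness away from one borderline case. It uses no differentiation and solves no equation for the optimum.

## I. INTRODUCTION

The standard proofs of Scarf's rule [1] have two stages. The worst expected profit is first computed for every stock level, and the resulting function is then maximized by calculus. Scarf carried out the first stage by showing that a suitable parabola can be fitted beneath the sales function. Gallego and Moon [2] shortened that stage with the Cauchy–Schwarz inequality, and theirs is the simplest earlier proof known to us. Other treatments of the first stage use an explicit primal–dual pair [3, Section 6.5] or a minimization in one variable [4]. The proof given here does not need either stage.

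The model is as follows. A quantity $y\ge 0$ is bought at unit cost $c$ and offered at unit price $r$, where $0<c<r$. Fix $\mu>0$ and $\sigma>0$, and call a random demand $\xi$ *admissible* if it is nonnegative and has mean $\mu$ and standard deviation $\sigma$. The expected profit guaranteed by the level $y$ is

$$P(y)=\inf_{\xi\ \text{admissible}} E\,[\,r\min(y,\xi)-cy\,].$$

Scarf's theorem says that $P$ is greatest at

$$y=\mu+\sigma f(c/r),\qquad\text{where}\quad f(p)=\frac{\tfrac12-p}{\sqrt{p(1-p)}},$$

unless $\frac cr\left(1+\frac{\sigma^2}{\mu^2}\right)>1$, in which case it is greatest at $y=0$.

The formula itself suggests the proof. A coin that shows 1 with probability $p$, and 0 otherwise, has mean $p$ and standard deviation $\sqrt{p(1-p)}$. Thus $f(p)$ is just the number $1/2$ in the standard units of that coin. We shall therefore measure demand on the coin's scale.

The use of a parabola and of two-point demands is due to Scarf, and the parabola below is his, written in the new units. It is also known that, for $y\ge(\mu^2+\sigma^2)/(2\mu)$, the two points of the worst demand lie symmetrically about $y$ [2; 5, Section 1.1]. The worst demand at the optimum appears in greater generality in [6, Theorem 3.1], and a saddle point among two-point demands is found from first-order conditions in [7, Section 5.2]. Our contribution is the choice of units and the short proof it permits, which we have not seen elsewhere. No result from these papers is assumed.

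Section II contains the whole proof. Section III draws some further consequences and compares the argument with that of Gallego and Moon. Section IV allows a salvage value.

## II. THE PROOF OF THE RULE

For $0<p<1$ define a unit, an origin, and a stock level by

$$h_p=\frac{\sigma}{\sqrt{p(1-p)}},\qquad a_p=\mu-ph_p,\qquad y_p=a_p+\tfrac12h_p=\mu+\sigma f(p).$$

The origin $a_p=\mu-\sigma\sqrt{p/(1-p)}$ is strictly decreasing in $p$, and it vanishes at

$$p_0=\frac{\mu^2}{\mu^2+\sigma^2}.$$

**Lemma:** *If $0<p\le p_0$, then for every $y\ge0$*

$$P(y)\le r(1-p)a_p+(rp-c)\,y,\tag{1}$$

*with equality at $y=y_p$.*

The lemma supplies a line of slope $rp-c$ that lies above $P$ and touches it. The theorem will follow on choosing the line that is as nearly horizontal as possible.

To prove the lemma, write $\xi=a_p+h_pW$ and $y=a_p+h_pt$. The demand $\xi$ has mean $\mu$ and standard deviation $\sigma$ exactly when $W$ has mean $p$ and variance $p(1-p)$, that is, when

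$$EW=EW^2=p.$$

Since $\min(y,\xi)=a_p+h_p\min(t,W)$, the expected profit is

$$r(1-p)a_p+(rp-c)\,y+rh_p\,\big[\,E\min(t,W)-pt\,\big].\tag{2}$$

Only the sign of the bracket is in question.

First let $W$ be the coin. Then $\xi$ is admissible, because $a_p\ge0$. For $W=0$ and for $W=1$ we have $\min(t,W)\le tW$, so the bracket is at most zero for every $t$. This proves (1).

Next let $y=y_p$, so that $t=\frac12$, and let $\xi$ be any admissible demand. The quantity

$$W-\tfrac12W^2=\tfrac12-\tfrac12(1-W)^2$$

is at most $W$ by its first form, and at most $\frac12$ by its second. Hence $E\min(\frac12,W)\ge p-\frac12p=\frac12p$, and the bracket is at least zero. This proves equality at $y_p$, and with it the lemma.

Now put $k=c/r$ and

$$V=(r-c)\,a_k=(r-c)\mu-\sigma\sqrt{c(r-c)}.$$

The number $V$ has the sign of $p_0-k$.

**Case 1.** $k<p_0$.

With $p=k$ the lemma reads $P(y)\le V=P(y_k)$. So $y_k$ is optimal and guarantees $V>0$.

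No other level is optimal. Subtracting the equality at $y_p$ from (1) gives

$$P(y)-P(y_p)\le r\,(p-k)(y-y_p)\qquad(0<p\le p_0).\tag{3}$$

Take $p$ slightly below $k$ if $y>y_k$, and slightly above $k$ if $y<y_k$. As $y_p$ is continuous in $p$, the right side is then negative, and $y_p$ does strictly better than $y$.

**Case 2.** $k>p_0$.

With $p=p_0$ the lemma reads $P(y)\le(rp_0-c)\,y$, which is negative for every $y>0$. Since $P(0)=0$, the only optimal level is $0$. Here $V<0$.

Because $k/p_0=\frac cr\left(1+\frac{\sigma^2}{\mu^2}\right)$, we have proved Scarf's theorem:

**LET $0<c<r$, $\mu>0$ AND $\sigma>0$. AGAINST NONNEGATIVE DEMANDS OF MEAN $\mu$ AND STANDARD DEVIATION $\sigma$, THE GUARANTEED EXPECTED PROFIT HAS THE UNIQUE MAXIMIZER**

$$y=\begin{cases}\mu+\sigma f(c/r)&\text{IF }\ \dfrac cr\left(1+\dfrac{\sigma^2}{\mu^2}\right)<1,\\[3mm]0&\text{IF }\ \dfrac cr\left(1+\dfrac{\sigma^2}{\mu^2}\right)>1,\end{cases}$$

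**AND THE AMOUNT GUARANTEED IS**

$$\max\left\{\,0,\ (r-c)\mu-\sigma\sqrt{c(r-c)}\,\right\}.$$

The same formulas hold trivially when $\sigma=0$. Demand then equals $\mu$, and the best course is to stock $\mu$ and earn $(r-c)\mu$.

## III. SOME REMARKS ON THE PROOF

The theorem was reached without a formula for $P$, but nothing is lost by this. The lemma also gives the following known facts. For the first two we use the concavity of $P$, which holds because $P$ is an infimum of concave functions.

1. *The borderline $k=p_0$.* Scarf's statement omits this case, and the answer is recorded in [5]. The lemma gives $P(y)\le0=P(0)=P(y_k)$, so $P$ vanishes on $[0,y_k]$ by concavity. Levels above $y_k$ are excluded by (3), with $p$ slightly below $k$. The optimal levels therefore form the interval $[0,y_k]$, and they guarantee $V=0$.

2. *The function $P$.* Put $\bar y=y_{p_0}=(\mu^2+\sigma^2)/(2\mu)$. For $p=p_0$, inequality (1) is an equality at $0$ and at $\bar y$. By concavity,
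$$P(y)=\frac{r\mu^2}{\mu^2+\sigma^2}\,y-cy\qquad(0\le y\le\bar y).$$
Since $y_p$ is continuous and tends to infinity as $p\to0$, each $y\ge\bar y$ equals $y_p$ for some $p\le p_0$. For that $p$ the lemma gives $P(y)=r(a_p+\frac12ph_p)-cy$. The definitions give $a_p+\frac12ph_p=\frac12(\mu+y)-\frac14h_p$ and $(y-\mu)^2+\sigma^2=\frac14h_p^2$. Hence
$$P(y)=\frac r2\left(\mu+y-\sqrt{(y-\mu)^2+\sigma^2}\right)-cy\qquad(y\ge\bar y).$$
In both ranges the coin demand from the proof of the lemma attains this value, so the infimum defining $P$ is a minimum.

3. *A single worst demand.* For $p=\min(k,p_0)$, the coin demand holds the expected profit of every stock level to at most $\max(0,V)$. The maximum over levels and the minimum over demands may therefore be interchanged, and choosing the level at random cannot improve the guarantee.

The table sets the proof of Section II beside the Cauchy–Schwarz proof, carried through for nonnegative demand. We write $R=\sqrt{(y-\mu)^2+\sigma^2}$.

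| Step | Cauchy–Schwarz proof | Section II |
|---|---|---|
| Guarantee | $E\lvert\xi-y\rvert\le R$ for every $y$ | $W-\frac12W^2\le\min(\frac12,W)$ |
| Worst demand | Put masses $\frac12\left(1\mp\frac{y-\mu}{R}\right)$ at $y\pm R$ and check the moments | A coin, for which $W^2=W$ |
| Levels below $\bar y$ | Argue separately, since $y-R<0$ | Covered by (1) |
| Optimal level | Differentiate, check concavity, and solve an equation containing $R$ | Put $p=\min(c/r,\,p_0)$ |
| Optimal profit | Substitute the solution and simplify | The constant term of (1) |

The first step is about equally short in the two proofs, and the saving is in the other four. When worst demands are indexed by the stock level, the best level has still to be found. When they are indexed by the bias of the coin, the right index can be read off from the data.

## IV. THE RULE WITH A SALVAGE PRICE

Suppose that each unsold unit brings in $r'$, where $r'<c<r$. As Scarf observed, this only shifts the cost and the price, since

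$$r\min(y,\xi)+r'\,[\,y-\min(y,\xi)\,]-cy=(r-r')\min(y,\xi)-(c-r')\,y.$$

Section II therefore applies with $k=(c-r')/(r-r')$. The unique optimal level is $\mu+\sigma f(k)$ if $k<p_0$, and $0$ if $k>p_0$. The amount guaranteed is

$$\max\left\{\,0,\ (r-c)\mu-\sigma\sqrt{(c-r')(r-c)}\,\right\}.$$
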